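\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fH}{\mathfrak H}
\newcommand{\eps}{\varepsilon}
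\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\dist}{\operatorname{dist}}

\title[Exact windows for mixed paracontrolled operators]{Temporal Gains and Exact Convergence Windows for Mixed Paracontrolled Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the cutoff limit of
\[
 T_\Lambda(w)=I_i(w\prec\Psi_{j,\Lambda})\circ\Psi_{k,\Lambda}
\]
on $\T^d$, for Gaussian fields with Fourier-diagonal covariance. Zhao proved that the centered part converges in a Sobolev--Besov window derived from a fixed-time tensor estimate. By keeping the time variables inside the tensor, we obtain a theorem that contains this window and enlarges it under second-moment conditions expressing oscillation in time. For the channels $\partial_t^2+m^2+c^2(-\Delta)^\nu$ with white-in-time forcing we prove matching lower bounds, so our conditions are necessary and sufficient. This holds for every $\nu>0$ on inputs with a time derivative. It holds between all spaces $L^a_TH^\sigma$ and $L^b_TH^\beta$ if $\nu\le1$, or if $\nu\le2$ and $d\ge3$. For space-time white noise, when the Duhamel channel and the inner field have different speeds, the threshold $\nu>2d/7$ drops to the optimal $\nu>d/4$ on inputs with a time derivative. For $\nu\le1$ and $j=k$ we also determine, for arbitrary speeds, exactly when the operator converges between these Lebesgue--Sobolev spaces without a counterterm.
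\end{abstract}

\maketitle

\section{Introduction}

A paracontrolled solution theory for a singular stochastic PDE starts from a few random objects that stand in for undefined products \cite{GIP}. For wave equations one of these objects is an operator, introduced by Gubinelli, Koch and Oh \cite{GKO} for the quadratic equation in three dimensions. Zhao \cite{Z} studied its general form
\[
 T(w)=I_i(w\prec\Psi_j)\circ\Psi_k .
\]
The Duhamel multiplier of $I_i$ has order $-\lambda$, and the Fourier coefficients of $\Psi_j,\Psi_k$ have sizes $\la n\ra^{-\alpha_j},\la n\ra^{-\alpha_k}$. Put $\Gamma=\lambda+\alpha_j+\alpha_k$.

At a finite cutoff, $T_\Lambda=D_\Lambda+B_\Lambda$, where $D_\Lambda$ is a deterministic Volterra multiplier and $B_\Lambda$ is a centered second chaos. At stochastic scale $N$, input scale $Q$ and output scale $M$, the kernel of $B_\Lambda$ is bounded in \cite{Z} by
\begin{equation}\label{eq:oldblock}
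 N^{d/2-\Gamma}\bigl(M^{d/2}+Q^{d/2}\bigr)
\end{equation}
for each pair of times, up to small losses. The main result there \cite[Theorem 2.7]{Z} is convergence from inputs of regularity $\sigma$ into $C_TH^\beta\cap L^1_TB^{\sigma-\lambda}_{2,\infty}$ in the window
\begin{equation}\label{eq:oldwindow}
 \Gamma>\frac d2,\qquad \beta<\Gamma-d,\qquad \max\{0,d-\Gamma\}<\sigma<\lambda+\Gamma-d .
\end{equation}
(Our $\beta$ is $s-\lambda$ in that paper.) The diagonal is handled by a separate hypothesis, on inputs with a time derivative.

The bound \eqref{eq:oldblock} ignores oscillation in time. We attach the integration time to the input leg of the tensor and the evaluation time to the output leg. For square-integrable inputs and outputs this gives, up to a logarithm,
\begin{equation}\label{eq:newblock}
 N^{d/2-\Gamma}\Bigl(M^{d/2}(Q/N)^{\gamma}+Q^{d/2}(M/N)^{\gamma'}\Bigr).
\end{equation}
The gains $\gamma,\gamma'$ are defined by second moments of first-chaos quantities, and $\gamma=\gamma'=0$ is always allowed. If the pair $(i,j)$ is non-resonant and the input has a time derivative, then \eqref{eq:oldblock} improves by the factor $(Q/N)^\lambda$. In that case both $B_\Lambda$ and the unrenormalized operator $T_\Lambda$ converge, between the spaces used in \cite{Z}, whenever
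\begin{equation}\label{eq:newwindow}
 \Gamma+\lambda>d,\qquad \beta<\Gamma-d+\min\{\lambda,\sigma\},\qquad \max\{0,d-\Gamma\}<\sigma<2\lambda+\Gamma-d .
\end{equation}
These results form Theorem~\ref{thm:main}.

Theorem~\ref{thm:exact} shows that they cannot be improved for wave and Klein--Gordon channels of order $\nu$ with white-in-time forcing. On inputs with a time derivative, \eqref{eq:newwindow} is the exact window if channels $i$ and $j$ have different speeds, and \eqref{eq:oldwindow} is the exact window if they have the same speed. If $\nu\le1$, or if $\nu\le2$ and $d\ge3$, we also find the exact window and the exact power rate between any two spaces $L^a_TH^\sigma$ and $L^b_TH^\beta$. Outside these windows no deterministic counterterm restores convergence in operator norm. For $\nu\le1$ and $j=k$ we settle the diagonal as well, without a time derivative on the input and without assuming different speeds.

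The window \eqref{eq:oldwindow} is also the one obtained for the two-speed system in \cite{Z1}, for the Euclidean analogue in \cite{Z2}, and for the wave--Klein--Gordon system in \cite{Z3}. We know of no earlier matching lower bounds for these operators. Several of our tools are borrowed. The tensor inequality is the iterated non-commutative Khintchine inequality \cite{HP,Pisier}, used as in \cite{DNY,Kan,Z,Z2}. Combining random tensors with phase counting is familiar from \cite{DNY,Bri,OWZ}, and phase layers are used for other stochastic objects in \cite{GKO,Z3}. Integration by parts in time is applied to the diagonal in \cite{GKO,Z}; here it is applied to the centered part too. The symmetrization of the equal-speed diagonal goes back to \cite{GKO}. Bounds for a single-speed operator on inputs that are only integrable in time appear in \cite{OOT}.

The theorems are stated in Section~\ref{sec:setting}, and Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. Section~\ref{sec:wave} computes the gains and the diagonal for wave channels. Section~\ref{sec:lower} proves the lower bounds.

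\section{Setting and main theorems}\label{sec:setting}

\subsection{Littlewood--Paley blocks and Bony products}
Fix $d\ge1$ and $0<T\le1$. Let $\varphi$ be smooth, radial and radially nonincreasing, with $\varphi=1$ for $|\xi|\le1$ and $\varphi=0$ for $|\xi|\ge2$. Put $\chi_1=\varphi$ and $\chi_L=\varphi(\cdot/L)-\varphi(2\cdot/L)$ for dyadic $L\ge2$. The products $\prec$ and $\circ$ have the symbols
\[
 \pi(q,\ell)=\sum_{Q<c_{\rm ap}L}\chi_Q(q)\chi_L(\ell),\qquad
 \varrho(x,r)=\sum_{C_{\rm res}^{-1}\le L'/L\le C_{\rm res}}\chi_L(x)\chi_{L'}(r),
\]
with fixed $0<c_{\rm ap}\le1/12$ and $C_{\rm res}\ge2$. For dyadic $\Lambda$, the field $\Psi_{\iota,\Lambda}$ is the truncation of $\Psi_\iota$ to $|n|\le\Lambda$. The increment $T_N-T_{N/2}$ therefore carries the symbol
\[
 \fm_N(q,\ell,r)=\pi(q,\ell)\varrho(q+\ell,r)\one_{N/2<\max(|\ell|,|r|)\le N}.
\]
We always write $n=q+\ell+r$ for the output frequency. Bounded values of $N$ affect only constants, so $N$ is taken large.

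There are $c_0,\delta_0>0$ such that, with
\[
 \cA_N=\{\ell\in\Z^d:c_0N\le|\ell|\le N\},\qquad \cA_N'=\{\ell\in\Z^d:0.6N\le|\ell|\le0.9N\},
\]
the following hold.
\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
\item $0\le\fm_N\le1$, and on its support $\ell,r\in\cA_N$ and $|q|\le|\ell|/2$.
\item $\fm_N\ge1/2$ if $|q|,|n|\le\delta_0N$ and $q+\ell\in\cA'_N$.
\item $\fm_N(q,\ell,-\ell)=\one_{N/2<|\ell|\le N}(1+O(|q|/N))$ if $|q|\le\delta_0N$.
\end{enumerate}
For the last two properties, note that $\pi=1$ when $|q|/|\ell|$ is small, that $\varrho(x,-x)=1$, and that $|\nabla\varrho|\lesssim1/N$ at scale $N$. Theorem~\ref{thm:main} uses only (M1), so it is insensitive to the choice of dyadic cutoffs.

\subsection{Gaussian fields and temporal gains}
Write $I_iF(t)=\int_0^tK(t-s,D)F(s)\dd s$. The fields $\Psi_j,\Psi_k$ are real, centered and jointly Gaussian, and they may coincide.

\begin{assumption}[Coefficient bounds]\label{ass:coeff}
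For $\iota,\iota'\in\{j,k\}$, we have $\E[\wh\Psi_\iota(n,t)\wh\Psi_{\iota'}(n',s)]=0$ unless $n+n'=0$. There are $\lambda,\eta_0,C>0$ and $\alpha_j,\alpha_k\in\R$ such that
\begin{gather*}
 |K(t,n)|\le C\la n\ra^{-\lambda},\qquad \|\wh\Psi_\iota(n,t)\|_{L^2(\Omega)}\le C\la n\ra^{-\alpha_\iota},\\
 |K(t,n)-K(t',n)|+\|\wh\Psi_\iota(n,t)-\wh\Psi_\iota(n,t')\|_{L^2(\Omega)}\le C\la n\ra^{C}|t-t'|^{\eta_0}.
\end{gather*}
\end{assumption}

This follows from the hypotheses of \cite{Z}. We work with continuous versions of the coefficients. For $f\in L^2(0,T)$ define
\begin{align*}
 \cI_{q,\ell}f(t)&=\int_0^tK(t-s,q+\ell)\wh\Psi_j(\ell,s)f(s)\dd s,\\
 \cO_{n,r}f(s)&=\int_s^TK(t-s,n-r)\wh\Psi_k(r,t)f(t)\dd t .
\end{align*}

\begin{definition}[Temporal gains]\label{def:gains}
Each inequality below is required for some fixed $\delta>0$, uniformly in large $N$, in $|q|,|n|\le\delta N$, in the times and in $f$. Numbers $\gamma,\gamma'\in[0,d/2]$ are an \emph{input gain} and an \emph{output gain} if, respectively,
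\begin{align}
 \sum_{\ell\in\cA_N}\E|\cI_{q,\ell}f(t)|^2&\lesssim N^{d-2\lambda-2\alpha_j}(\la q\ra/N)^{2\gamma}\|f\|_{L^2}^2,\label{eq:in}\\
 \sum_{r\in\cA_N}\E|\cO_{n,r}f(s)|^2&\lesssim N^{d-2\lambda-2\alpha_k}(\la n\ra/N)^{2\gamma'}\|f\|_{L^2}^2.\label{eq:out}
\end{align}
The pair $(i,j)$ is \emph{non-resonant} if
\begin{equation}\label{eq:nr}
 \E|\cI_{q,\ell}\one_{[s,t]}(t)|^2\lesssim N^{-4\lambda-2\alpha_j},\qquad \ell\in\cA_N,\quad s\le t.
\end{equation}
The parameter $\vartheta$ is either $0$ or, for a non-resonant pair, $\lambda$.
\end{definition}

Under Assumption~\ref{ass:coeff}, the choice $\gamma=\gamma'=\vartheta=0$ is always available.

\subsection{Input and output spaces}
We use the spaces $L^a_TH^\sigma$ with $1\le a\le\infty$ and $\sigma\in\R$. As a target, $L^\infty_T$ means $C_T$. The space $E^\sigma_T$ has the norm
\[
 \|w\|_{E_T^\sigma}=\|w\|_{L^\infty_TH^\sigma}+\|\partial_tw\|_{L^\infty_TH^{\sigma-\lambda}} .
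\]
For $\sigma>0$ and a fixed $\eps_0>0$, the spaces of \cite{Z} are
\begin{gather*}
 X^\sigma_T=C_TL^2\cap L^\infty_TB^\sigma_{2,\infty},\qquad
 Y_T^{\beta,\sigma}=C_TH^\beta\cap L^1_TB^{\sigma-\lambda}_{2,\infty},\\
 E^{2,\sigma}_T=\{w\in X_T^\sigma:\partial_tw\in C_TH^{-\lambda-\eps_0}\cap L^\infty_TB^{\sigma-\lambda}_{2,\infty}\}.
\end{gather*}
Put $\theta=\min\{1,2-2/a\}$ and $\theta'=\min\{1,2/b\}$, and
\[
 \gamma_a=\theta\gamma,\qquad\gamma'_b=\theta'\gamma',\qquad\gamma_*=\min\{\theta,\theta'\}\min\{\gamma,\gamma'\}.
\]
The two convergence exponents are
\begin{align}
 \Delta_{a,b}&=\Gamma-d+\min\{d/2+\gamma_*,\ \gamma_a-\beta,\ \gamma'_b+\sigma,\ \sigma-\beta\},\label{eq:Dab}\\
 \Delta_E&=\Gamma-d+\min\{d/2+\vartheta,\ \vartheta-\beta,\ \sigma,\ \sigma-\beta\}.\label{eq:DE}
\end{align}
For $g\ge0$, we denote by $\mathrm W(g)$ the conditions
\[
 \Gamma+\lambda>d,\qquad \beta<\Gamma-d+\min\{g,\sigma\},\qquad d-\Gamma<\sigma<\lambda+\Gamma-d+g .
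\]

\subsection{Main theorems}
Let $D_\Lambda=\E T_\Lambda$ and $B_\Lambda=T_\Lambda-D_\Lambda$, with increments $\bD_N=D_N-D_{N/2}$ and $\bB_N=B_N-B_{N/2}$. Unless stated otherwise, convergence means convergence in operator norm, almost surely and in $L^p(\Omega)$ for every $p<\infty$.

\begin{theorem}[Convergence with temporal gains]\label{thm:main}
Suppose Assumption~\ref{ass:coeff} holds, and let $\gamma,\gamma',\vartheta$ be as in Definition~\ref{def:gains}. Let $\sigma,\beta\in\R$ and $1\le a,b\le\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item \textup{Centered component.} Let $(\cX,\cY,\Delta)$ be either $(L^a_TH^\sigma,L^b_TH^\beta,\Delta_{a,b})$ or $(E^\sigma_T,C_TH^\beta,\Delta_E)$. For all $p\ge2$,
\begin{equation}\label{eq:rate}
 \|\bB_N\|_{L^p(\Omega;\cL(\cX,\cY))}\le Cp(\log2N)^3N^{-\Delta}.
\end{equation}
If $\Delta>0$, then $B_\Lambda$ converges in $\cL(\cX,\cY)$, with $L^p(\Omega)$ error $O(p(\log2\Lambda)^3\Lambda^{-\Delta})$.
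\item \textup{Raw operator.} If $\Delta_E>0$ and $\Gamma+\vartheta>d$, then $T_\Lambda$ converges in $\cL(E^\sigma_T,C_TH^\beta)$.
\item \textup{Sobolev--Besov windows.} Let $\sigma>0$. Then $B_\Lambda$ converges
\begin{align}
 &\text{in }\cL(X^\sigma_T,Y_T^{\beta,\sigma})&&\text{if }\Gamma>d/2\text{ and }\mathrm W(\gamma)\text{ holds},\label{eq:WX}\\
 &\text{in }\cL(E^{2,\sigma}_T,Y_T^{\beta,\sigma})&&\text{if }\Gamma+\vartheta>d/2\text{ and }\mathrm W(\vartheta)\text{ holds}.\label{eq:WE}
\end{align}
In the case \eqref{eq:WE} with $\vartheta=\lambda$, the operator $T_\Lambda$ converges as well.
\end{enumerate}
\end{theorem}

With zero gains, \eqref{eq:WX} is \eqref{eq:oldwindow}. With $\vartheta=\lambda$, \eqref{eq:WE} is \eqref{eq:newwindow}. Any convergent retained diagonal in the sense of \cite{Z} can be added to $B_\Lambda$ in the larger windows.

We now specify the wave channels. Fix $\nu>0$, speeds $c_\iota>0$ and masses $m_\iota\ge0$, and set
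\begin{equation}\label{eq:model}
\begin{gathered}
 \omega_\iota(n)=(m_\iota^2+c_\iota^2|n|^{2\nu})^{1/2},\qquad K(t,n)=\frac{\sin(t\omega_i(n))}{\omega_i(n)},\\
 \wh\Psi_\iota(n,t)=\la n\ra^{\nu-\alpha_\iota}\int_0^t\frac{\sin((t-u)\omega_\iota(n))}{\omega_\iota(n)}\dd\xi_{\iota,n}(u).
\end{gathered}
\end{equation}
The $\xi_{\iota,n}$ are the Fourier coefficients of jointly Gaussian real cylindrical Wiener processes, with
\[
 \E[\xi_{j,n}(t)\xi_{k,n'}(s)]=\one_{n+n'=0}R(n)\min\{s,t\}
\]
for an arbitrary correlation $R$. By $j=k$ we mean that the two fields are the same. Assumption~\ref{ass:coeff} holds with $\lambda=\nu$, and $\alpha_\iota=\nu$ corresponds to space-time white noise. Some statements need the condition
\begin{equation}\label{eq:H}
 \nu\le1,\qquad\text{or}\qquad \nu\le2\ \text{ and }\ d\ge3 .
\end{equation}

\begin{theorem}[Exact windows for wave channels]\label{thm:exact}
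In the model \eqref{eq:model}, evaluate \eqref{eq:Dab}, \eqref{eq:DE}, \eqref{eq:WX} and \eqref{eq:WE} with
\[
 \gamma=\tfrac\nu2\one_{c_i\ne c_j},\qquad \gamma'=\tfrac\nu2\one_{c_i\ne c_k},\qquad\vartheta=\nu\one_{c_i\ne c_j}.
\]
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item Let $(\cX,\cY,\Delta)$ be as in Theorem~\ref{thm:main}\textup{(i)}, and assume \eqref{eq:H} if $\cX=L^a_TH^\sigma$. For every $\eps>0$ and all large $N$,
\[
 N^{-\Delta}\lesssim\E\|\bB_N\|_{\cL(\cX,\cY)}\lesssim_\eps N^{-\Delta+\eps}.
\]
The operators $B_\Lambda$ converge if and only if $\Delta>0$.
\item Let $\sigma>0$. The conditions in \eqref{eq:WE} are necessary and sufficient for the convergence stated there. Under \eqref{eq:H}, the same is true of \eqref{eq:WX}.
\item Let $\nu\le1$ and $j=k$, and put $\kappa=\min\{1,1-1/a+1/b\}$. Then $T_\Lambda$ converges in $\cL(L^a_TH^\sigma,L^b_TH^\beta)$ if and only if
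\[
 \Delta_{a,b}>0\qquad\text{and}\qquad\Gamma+\nu\kappa>d .
\]
Moreover, for $\sigma>0$, $T_\Lambda$ converges in $\cL(X^\sigma_T,Y^{\beta,\sigma}_T)$ throughout the range \eqref{eq:WX}.
\end{enumerate}
When the conditions in \textup{(i)} or \textup{(ii)} fail, there are no deterministic operators $C_\Lambda$ for which $T_\Lambda-C_\Lambda$ converges in probability in the corresponding operator norm.
\end{theorem}

\begin{remark}[Equal gains]
Let $\alpha_j=\alpha_k=\nu$ and $c_i\ne c_j$. The window \eqref{eq:oldwindow} is nonempty for $\nu>2d/7$. The exact window on $E^{2,\sigma}_T$ is nonempty precisely for $\nu>d/4$. This is also the condition $\sum\la\ell\ra^{-4\nu}<\infty$ under which the Wick square of $\Psi_j$ exists at a fixed positive time. Under \eqref{eq:H}, the exact threshold on $X^\sigma_T$ is $\nu>4d/15$.

For $d=3$ and $\nu=1$, \eqref{eq:oldwindow} reads $0<\sigma<1$, $\beta<0$. The exact windows are
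\[
 0<\sigma<\tfrac32,\ \ \beta<\min\{\tfrac12,\sigma\}\ \text{ on }X_T^\sigma,\qquad
 0<\sigma<2,\ \ \beta<\min\{1,\sigma\}\ \text{ on }E_T^{2,\sigma}.
\]
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Finite Wick split and deterministic diagonals}
The increments act by $\wh w\mapsto\int_0^t\sum_qG(n,q;t,s)\wh w(q,s)\dd s$, where $G$ is one of the kernels
\begin{align}
 \bB_N(n,q;t,s)&=\sum_{\ell+r=n-q}\fm_N(q,\ell,r)K(t-s,q+\ell)\,{:}\wh\Psi_j(\ell,s)\wh\Psi_k(r,t){:}\,,\label{eq:Bker}\\
 \bD_N(n,q;t,s)&=\one_{n=q}\sum_\ell\fm_N(q,\ell,-\ell)K(t-s,q+\ell)\E[\wh\Psi_j(\ell,s)\wh\Psi_k(-\ell,t)].\label{eq:Dker}
\end{align}
For dyadic $Q<N$ let $\Pi_Q$ be the projection onto $Q\le\la q\ra<2Q$, and let $\Pi_N$ project onto $N\le\la q\ra\le4N$. By (M1), both increments are sums of blocks with input and output scales $1\le Q,M\le N$.

For a kernel $G$ put $\widetilde G(t,s)=\int_s^tG(t,u)\dd u$. For $w\in E^\sigma_T$ we have
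\begin{equation}\label{eq:ibp}
 \int_0^tG(t,s)w(s)\dd s=\widetilde G(t,0)w(0)+\int_0^t\widetilde G(t,s)\partial_sw(s)\dd s,
\end{equation}
and
\begin{equation}\label{eq:wQ}
 \|\Pi_Qw(0)\|_{L^2}+\|\Pi_Q\partial_tw\|_{L^1_TL^2}\lesssim Q^{\lambda-\sigma}\|w\|_{E^\sigma_T}.
\end{equation}
The kernel \eqref{eq:Dker} is $O(N^{d-\Gamma})$. If \eqref{eq:nr} holds, Cauchy--Schwarz in $\Omega$ gives $|\widetilde\bD_N|\lesssim N^{d-\Gamma-\lambda}$ for $|q|\le\delta N$. Use \eqref{eq:ibp} when $\vartheta=\lambda$ and $2Q\le\delta N$, and the first bound otherwise. This gives
\begin{equation}\label{eq:DEbound}
 \|\bD_N\Pi_Q\|_{\cL(E^\sigma_T,C_TH^\beta)}\lesssim N^{d-\Gamma}(Q/N)^\vartheta Q^{\beta-\sigma}
 \le\max\{N^{d-\Gamma-\vartheta},N^{d-\Gamma+\beta-\sigma}\}.
\end{equation}

\subsection{Centered second-chaos estimate}
Let $\fH\subset L^2(\Omega)$ be the complexified Gaussian Hilbert space of the two fields, with an orthonormal basis $(g_\mu)$ of real standard Gaussians. Let $X,Y$ be separable Hilbert spaces. An element $H$ of the Hilbert tensor product $\fH\otimes\fH\otimes X\otimes Y$ is a square-summable array of Hilbert--Schmidt operators $H_{\mu\mu'}:X\to Y$. Its four \emph{flattenings} are the operators obtained by placing each copy of $\fH$ either with $X$ or with $Y$. We recall the following standard estimate; compare \cite[Theorem 2.4]{Z2}.

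\begin{lemma}[Tensor estimate]\label{lem:tensor}
Suppose that the four flattenings have operator norm at most $R$, and that $\|H\|\le N^{C_1}R$ with $N\ge2$. Then, for $p\ge2$,
\[
 \Bigl\|\sum H_{\mu\mu'}\,{:}g_\mu g_{\mu'}{:}\Bigr\|_{L^p(\Omega;\cL(X,Y))}\lesssim_{C_1}(p+\log N)R .
\]
\end{lemma}

\begin{proof}
By approximation we may take $H$ to be a finite array. Write $H(x,y)=\sum H_{\mu\mu'}x_\mu y_{\mu'}$, and let $g'$ be an independent copy of $g$. The Wick sum equals $\E_{g'}H(g+g',g-g')$. The pair $(g+g',g-g')$ has the law of $\sqrt2(g,g')$, so it suffices to bound $H(g,g')$.

The non-commutative Khintchine inequality \cite[Section 9.8]{Pisier} states that, for $\rho\ge2$, the norm of $\sum g_\mu A_\mu$ in $L^\rho(\Omega;S_\rho)$ is at most $C\sqrt\rho$ times the larger of the Schatten $S_\rho$ norms of the block row and the block column $(A_\mu)$. Applying it in $g'$ and then in $g$ gives the bound $C\rho\max_F\|F\|_{S_\rho}$, where $F$ runs over the flattenings. Finally,
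\[
 \|F\|_{S_\rho}\le\|F\|^{1-2/\rho}\|F\|_{S_2}^{2/\rho}\le N^{2C_1/\rho}R .
\]
Take $\rho=p+\log N$.
\end{proof}

\begin{proposition}[Space-time block estimate]\label{prop:block}
For $a\in\{1,2\}$ and $b\in\{2,\infty\}$, the norm of $\Pi_M\bB_N\Pi_Q$ in $L^p(\Omega;\cL(L^a_TL^2,L^b_TL^2))$ is at most
\begin{equation}\label{eq:block}
 C(p+\log N)N^{d/2-\Gamma}\Bigl(M^{d/2}(Q/N)^{\gamma_a}+Q^{d/2}(M/N)^{\gamma'_b}\Bigr).
\end{equation}
Its norm in $L^p(\Omega;\cL(E^\sigma_T,C_TL^2))$ is at most
\begin{equation}\label{eq:blockE}
 C(p+\log N)N^{d/2-\Gamma}\bigl(M^{d/2}+Q^{d/2}\bigr)(Q/N)^\vartheta Q^{-\sigma}.
\end{equation}
\end{proposition}

\begin{proof}
If $a=2$, take $X=L^2_s\ell^2_q$; if $a=1$, freeze $s$ and take $X=\ell^2_q$. If $b=2$, take $Y=L^2_t\ell^2_n$; if $b=\infty$, freeze $t$ and take $Y=\ell^2_n$. The norm of the block is at most the supremum, over the frozen times, of the norm of the resulting operator $X\to Y$. Its tensor has the entries
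\begin{equation}\label{eq:entries}
 \one_{s\le t}\one_{n=q+\ell+r}\,\fm_N(q,\ell,r)K(t-s,q+\ell)\,\wh\Psi_j(\ell,s)\otimes\wh\Psi_k(r,t).
\end{equation}
By reality and Fourier diagonality, the closed spans of $\{\wh\Psi_j(\ell,s)\}_s$ for different $\ell$ are orthogonal in $\fH$. The same holds for $\Psi_k$. We may therefore label the two Gaussian legs by $\ell$ and $r$.

\smallskip\noindent\emph{Incidence counts.}
At fixed $(t,s)$, each flattening is a matrix indexed by frequencies, whose entries are operators of norm $O(N^{-\Gamma})$. As in \cite{Z}, Schur's test gives
\begin{equation}\label{eq:schur}
\begin{aligned}
 q\to(\ell,r,n):&\quad N^{-\Gamma}(NM)^{d/2},\\
 (\ell,r,q)\to n:&\quad N^{-\Gamma}(NQ)^{d/2},\\
 (\ell,q)\to(r,n)\ \text{ and }\ (r,q)\to(\ell,n):&\quad N^{-\Gamma}(QM)^{d/2}.
\end{aligned}
\end{equation}
Indeed, a fixed $q$ meets $O(N^dM^d)$ triples $(\ell,r,n)$, and each triple determines $q$. The second line is symmetric. In the third line, one side of the matrix has degree $O(Q^d)$ and the other has degree $O(M^d)$.

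The variables $s$ and $t$ lie on opposite sides of every flattening. Since $T\le1$, the bounds \eqref{eq:schur} persist when either time is integrated. The third bound equals $N^{d/2-\Gamma}M^{d/2}(Q/N)^{d/2}$, which is acceptable because $\gamma\le d/2$.

\smallskip\noindent\emph{Temporal gains.}
Let $a=2$ and $2Q\le\delta N$. Apply the first flattening to $f=(f_q(s))$. For each $t$, orthogonality and \eqref{eq:in} bound the squared norm of the image by
\[
 \sum_{q,\ell,n}\fm_N^2\,\E|\cI_{q,\ell}f_q(t)|^2\,\E|\wh\Psi_k(n-q-\ell,t)|^2
 \lesssim M^dN^{d-2\Gamma}(Q/N)^{2\gamma}\sum_q\|f_q\|_{L^2}^2 .
\]
Thus the first bound in \eqref{eq:schur} gains $(Q/N)^\gamma$. If $2Q>\delta N$, this factor is comparable to one and there is nothing to prove.

Let $b=2$ and $2M\le\delta N$. Apply the transpose of the second flattening to $(f_n(t))$, and use $q+\ell=n-r$. For each $s$, \eqref{eq:out} bounds the squared norm of the image by
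\[
 \sum_{n,r,q}\fm_N^2\,\E|\cO_{n,r}f_n(s)|^2\,\E|\wh\Psi_j(n-q-r,s)|^2
 \lesssim Q^dN^{d-2\Gamma}(M/N)^{2\gamma'}\sum_n\|f_n\|_{L^2}^2 .
\]
The Hilbert norm of the tensor is $O(N^{3d/2-\Gamma})$. Lemma~\ref{lem:tensor} now gives \eqref{eq:block} for each value of the frozen times.

\smallskip\noindent\emph{Time lift.}
By Assumption~\ref{ass:coeff} and the Kolmogorov criterion for Gaussian processes, $\wh\Psi_\iota(n,\cdot)$ has a H\"older norm of some fixed positive order that is $O(\sqrt p\,\la n\ra^C)$ in $L^p(\Omega)$. Hence \eqref{eq:Bker} is H\"older on $\{s\le t\}$, with a constant that is $O(pN^C)$ in $L^p(\Omega)$. The operators $X\to Y$ are then H\"older in the frozen times, with a constant of the same form. When just one time is frozen, the indicator in \eqref{eq:entries} only restricts the H\"older exponent to be at most $1/2$.

We may therefore replace the supremum by a maximum over a net of $N^{C'}$ points, with an error smaller than \eqref{eq:block}. Using the moment of order $p+\log N$, this maximum costs a factor $N^{C'/(p+\log N)}\le e^{C'}$. This proves \eqref{eq:block}.

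\smallskip\noindent\emph{Inputs with a time derivative.}
If $\vartheta=0$ or $2Q>\delta N$, then \eqref{eq:blockE} follows from \eqref{eq:block} with $(a,b)=(1,\infty)$. Otherwise, consider $\widetilde\bB_N(t,s)$. Its tensor has the entries
\[
 \one_{n=q+\ell+r}\,\fm_N(q,\ell,r)\,\cI_{q,\ell}\one_{[s,t]}(t)\otimes\wh\Psi_k(r,t).
\]
These lie in the same orthogonal subspaces as before, and they have norm $O(N^{-\Gamma-\lambda})$ by \eqref{eq:nr}. The argument for $(a,b)=(1,\infty)$ thus applies to $\widetilde\bB_N$, with $\Gamma+\lambda$ in place of $\Gamma$. Combining it with \eqref{eq:ibp} and \eqref{eq:wQ} gives \eqref{eq:blockE}.
\end{proof}

\subsection{Dyadic summation and cutoff convergence}
Write $Q=N^x$ and $M=N^y$ with $(x,y)\in[0,1]^2$, and multiply \eqref{eq:block} by $M^\beta Q^{-\sigma}$. The result is $O((p+\log N)N^{e(x,y)})$, where $e$ is a maximum of two affine functions. Since $\gamma,\gamma'\le d/2$, its values at the corners are
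\begin{equation}\label{eq:corners}
\begin{aligned}
 e(0,0)&=d/2-\Gamma-\gamma_*,& e(0,1)&=d-\Gamma-\gamma_a+\beta,\\
 e(1,0)&=d-\Gamma-\gamma'_b-\sigma,& e(1,1)&=d-\Gamma+\beta-\sigma .
\end{aligned}
\end{equation}

For general $a\le2\le b$, apply the Riesz--Thorin theorem pathwise and then H\"older's inequality in $\Omega$. Give the pairs $(2,2)$, $(2,\infty)$, $(1,2)$, $(1,\infty)$ the respective weights
\[
 \min\{\theta,\theta'\},\qquad(\theta-\theta')_+,\qquad(\theta'-\theta)_+,\qquad1-\max\{\theta,\theta'\}.
\]
The interpolated exponent is convex in $(x,y)$, and its corner values are again \eqref{eq:corners}. For $a>2$ or $b<2$, use the inclusions between Lebesgue spaces on $[0,T]$.

A convex function on the square attains its maximum at a corner, so $e\le-\Delta_{a,b}$. Summing over the $O(\log^2N)$ blocks proves \eqref{eq:rate} for Lebesgue inputs.

The same reasoning applies to $M^\beta$ times \eqref{eq:blockE}. The corner values are now
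\[
 d/2-\Gamma-\vartheta,\qquad d-\Gamma-\vartheta+\beta,\qquad d-\Gamma-\sigma,\qquad d-\Gamma+\beta-\sigma,
\]
and their maximum is $-\Delta_E$.

If $\Delta>0$, then $\sum_N\|\bB_N\|$ is finite in every $L^p(\Omega)$, and hence almost surely. Summing over $N>\Lambda$ gives the rate. This proves (i). Part (ii) follows from (i) and \eqref{eq:DEbound}, because $\Delta_E\le\Gamma-d+\sigma-\beta$.

For (iii), note that for $\sigma'<\sigma$,
\[
 X^\sigma_T\subset L^\infty_TH^{\sigma'},\qquad E^{2,\sigma}_T\subset E^{\sigma'}_T,\qquad C_TH^{\sigma-\lambda}\subset L^1_TB^{\sigma-\lambda}_{2,\infty}.
\]
The conditions in \eqref{eq:WX} say that $\Delta_{\infty,\infty}>0$ for both output exponents $\beta$ and $\sigma-\lambda$. Those in \eqref{eq:WE} say the same of $\Delta_E$. All inequalities are strict, so (i) and (ii) apply with $\sigma'$ close to $\sigma$. \qed

\section{Gains and diagonals for wave channels}\label{sec:wave}

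From now on we work in the model \eqref{eq:model}. At frequencies $|\ell|\sim N$,
\[
 A_\iota(\ell):=\frac{\la\ell\ra^{\nu-\alpha_\iota}}{\omega_\iota(\ell)}\sim N^{-\alpha_\iota},\qquad
 \omega_\iota(\ell)=c_\iota|\ell|^\nu+O(N^{-\nu}).
\]
For a function of time we write $\wh f(\tau)=\int e^{-\ii s\tau}f(s)\dd s$.

\begin{proposition}[Distinct speeds]\label{prop:gains}
Let $c_i\ne c_j$. Then $(i,j)$ is non-resonant. If $\nu\le1$, then $\nu/2$ is an input gain. If $1<\nu\le2$ and $d\ge3$, then every $\gamma\in[0,\nu/2)$ is an input gain. The corresponding statements about output gains hold when $c_i\ne c_k$.
\end{proposition}

\begin{proof}
Let $\Phi_\pm(\ell)=\omega_i(q+\ell)\pm\omega_j(\ell)$. By the It\^o isometry,
\begin{equation}\label{eq:ito}
 \E|\cI_{q,\ell}f(t)|^2\lesssim N^{-2\nu-2\alpha_j}\int_0^t\sum_{\tau\in\{\pm\Phi_+(\ell),\pm\Phi_-(\ell)\}}\bigl|\wh{f\one_{[u,t]}}(\tau)\bigr|^2\dd u .
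\end{equation}
Fix one phase $\Phi=\Phi_\pm$, and put $c=c_i\pm c_j\ne0$. For $\ell\in\cA_N$ and $|q|\le\delta N$,
\begin{equation}\label{eq:phase}
 \Phi(\ell)=c|\ell|^\nu+O(N^{-\nu}+|q|N^{\nu-1}).
\end{equation}
So $|\Phi|\sim N^\nu$ if $\delta$ is small. The Fourier transform of an interval is at most $2/|\tau|$ in modulus, and \eqref{eq:nr} follows.

For $h$ supported in $[0,1]$, the Sobolev inequality gives
\[
 \sum_{\tau\in\Z}\sup_{|x-\tau|\le1}|\wh h(x)|^2\lesssim\|\wh h\|^2_{H^1(\R)}\lesssim\|h\|_{L^2}^2 .
\]
By \eqref{eq:ito}, the bound \eqref{eq:in} therefore follows from
\begin{equation}\label{eq:layer}
 \sup_\tau\#\{\ell\in\cA_N:|\Phi(\ell)-\tau|\le1\}\lesssim N^d(\la q\ra/N)^{2\gamma}.
\end{equation}
If $\nu\le1$, then \eqref{eq:phase} confines $|\ell|$ to an interval of length $O(N^{1-\nu}+|q|)$. The count is $O(N^{d-\nu}+|q|N^{d-1})$, which gives \eqref{eq:layer} with $2\gamma=\nu$.

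Now let $1<\nu\le2$ and $d\ge3$. Put $x=|\ell|^2$ and $y=q\cdot\ell$. Up to $O(N^{-\nu})$, the phase equals $c_i(x+2y+|q|^2)^{\nu/2}\pm c_jx^{\nu/2}$. Its derivative in $x$ has constant sign and size comparable to $N^{\nu-2}$. For each $y$, the integer $x$ thus takes $O(N^{2-\nu})$ values.

If $q=0$, each $x$ has $O(N^{d-2+\eps})$ representations as a sum of $d$ squares. If $q\ne0$, there are $O(|q|N)$ values of $y$, and each pair $(x,y)$ arises from $O(N^{d-3+\eps})$ points. To see this, fix all but three coordinates, keeping one in which $q$ is nonzero, and eliminate that coordinate using $y$. What remains is an ellipse with integer coefficients of size $N^{O(1)}$. After completing squares, the divisor bound shows that it has $O(N^\eps)$ lattice points.

In both cases the count is $O(\la q\ra N^{d-\nu+\eps})$. This gives \eqref{eq:layer} for $1\le2\gamma<\nu$, and hence for all smaller $\gamma$.

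For $\cO_{n,r}$, the It\^o isometry gives \eqref{eq:ito} with $\alpha_k$ in place of $\alpha_j$, with $0\le u\le T$, with the intervals $[\max\{s,u\},T]$, and with the phases $\omega_i(n-r)\pm\omega_k(r)$. The rest of the proof is the same.
\end{proof}

The next result applies to equal and to distinct speeds.

\begin{proposition}[Diagonal on Lebesgue inputs]\label{prop:diag}
Let $\nu\le1$ and $j=k$, and let $\kappa$ be as in Theorem~\ref{thm:exact}. Then
\[
 N^{d-\Gamma-\nu\kappa}\lesssim\|\bD_N\|_{\cL(L^a_TH^\sigma,L^b_TH^\beta)}\lesssim(\log N)^2\max\{N^{d-\Gamma-\nu\kappa},N^{d-\Gamma+\beta-\sigma}\}.
\]
\end{proposition}

\begin{proof}
Put $u=t-s\ge0$. The covariance is
\begin{equation}\label{eq:cov}
 \E[\wh\Psi_j(\ell,s)\wh\Psi_j(-\ell,t)]=A_j(\ell)^2\Bigl(\frac s2\cos(u\omega_j(\ell))+O(N^{-\nu})\Bigr).
\end{equation}
We claim that, on the range of $\Pi_Q$, the multiplier of $\bD_N$ is bounded by $N^{d-\Gamma}k_Q(u)$, where
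\begin{equation}\label{eq:kQ}
 \|k_Q\|_{L^\infty}\lesssim1,\qquad\|k_Q\|_{L^1(0,T)}\lesssim(Q/N)^\nu\log N .
\end{equation}
Young's inequality then bounds the weighted block by $N^{d-\Gamma}(Q/N)^{\nu\kappa}Q^{\beta-\sigma}\log N$. Summing over $Q$ gives the upper bound in the proposition.

The multiplier is always $O(N^{d-\Gamma})$. So it suffices to find a majorant with the stated $L^1$ bound when $Q/N$ is small. Put
\[
 h(\ell)=\one_{N/2<|\ell|\le N}\,N^\Gamma A_j(\ell)^2/\omega_i(\ell).
\]
This function is even and bounded, and its gradient is $O(1/N)$ inside the annulus. By (M3) and \eqref{eq:cov}, the multiplier times $N^\Gamma$ equals
\[
 \frac s4\sum_\pm\sum_\ell h(\ell)\sin\bigl(u(c_i|q+\ell|^\nu\pm c_j|\ell|^\nu)\bigr)+O\bigl(N^d(Q/N)^\nu\bigr).
\]

\smallskip\noindent\emph{The resonant phase.}
If $c_i=c_j$, the substitution $\ell\mapsto-q-\ell$ reverses the sign of the sine in the term with the minus sign. That term is therefore bounded by $\sum|h(\ell)-h(\ell+q)|\lesssim QN^{d-1}$, which is acceptable.

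\smallskip\noindent\emph{The other phases.}
Let $c=c_i\pm c_j\ne0$. We must estimate $S=\sum_\ell F(\ell)e^{\ii\phi(\ell)}$, where
\[
 \phi(\ell)=uc|\ell|^\nu,\qquad F(\ell)=h(\ell)e^{\ii uc_i(|q+\ell|^\nu-|\ell|^\nu)} .
\]
Let $\partial_1,\dots,\partial_d$ be the forward differences, and put
\[
 \eta=uN^{\nu-2},\qquad z_\mu=e^{\ii\partial_\mu\phi}-1,\qquad\zeta=(\eta^2+|z|^2)^{1/2}.
\]
For $|\ell|\sim N$ we have $|\partial z|\lesssim\eta$, so $\zeta$ is comparable at neighboring points. Moreover
\[
 |\partial F|\lesssim G:=N^{-1}+\eta Q+\one_\Sigma,
\]
where $\Sigma$ consists of the $O(N^{d-1})$ lattice points within distance one of the boundary of the annulus. Use the identity
\[
 e^{\ii\phi}=\eta^2\zeta^{-2}e^{\ii\phi}+\sum_\mu\overline{z_\mu}\,\zeta^{-2}\,\partial_\mu e^{\ii\phi}
\]
and sum by parts. Since $\eta^2\zeta^{-2}\le\eta/\zeta\le G/\zeta$, we obtain
\begin{equation}\label{eq:sbp}
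 |S|\lesssim\sum_{|\ell|\sim N}\Bigl(\frac G\zeta+\frac{|\partial z|}{\zeta^2}\Bigr).
\end{equation}
The right side does not depend on $q$.

Suppose first that $uN^{\nu-1}\le u_0$, where $u_0$ is a small constant. Then $\zeta\sim\eta N$. Together with the trivial bound, \eqref{eq:sbp} gives
\[
 |S|\lesssim N^d\bigl(\min\{1,(uN^\nu)^{-1}\}+Q/N\bigr),
\]
which has an acceptable integral. For large $N$, this covers every $u$ when $\nu<1$.

It remains to treat $\nu=1$ and $u_0\le u\le T$. Here $\eta\sim1/N$ and
\[
 \zeta\sim N^{-1}+\dist(uc\ell/|\ell|,2\pi\Z^d).
\]
For each $\ell$ we have $\int_{u_0}^T\zeta^{-1}\dd u\lesssim\log N$. So the first term in \eqref{eq:sbp} has integral $O(QN^{d-1}\log N)$. The second term vanishes if $d=1$, since $\phi$ is then linear on each half-line. If $d\ge2$, compare the sum with an integral and use polar coordinates. The integral of the second term is at most
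\[
 CN^{d-1}\int_{|x|\le|c|}\bigl(N^{-1}+\dist(x,2\pi\Z^d)\bigr)^{-2}\dd x\lesssim N^{d-1}\log N .
\]
This proves \eqref{eq:kQ}.

\smallskip\noindent\emph{Lower bound.}
Take $q=0$ and a small constant $c_1>0$. By \eqref{eq:cov}, the multiplier is at least a constant times $N^{d-\Gamma}uN^\nu$ when $s\ge T/2$ and $0\le u\le c_1N^{-\nu}$. Hence every interval $I\subset[T/2,T]$ of length $c_1N^{-\nu}$ satisfies
\[
 \la\bD_N\one_I,\one_I\ra\gtrsim N^{d-\Gamma}|I|^2 .
\]
For $a\le b$, divide by $\|\one_I\|_{L^a}\|\one_I\|_{L^{b'}}$ to get the claim. For $a>b$, take about $N^\nu$ disjoint such intervals, and let $f=\sum\pm\one_I$ with independent random signs. The mean of $\la\bD_Nf,f\ra$ is $\sum_I\la\bD_N\one_I,\one_I\ra\gtrsim N^{d-\Gamma-\nu}$. Since $|f|\le1$, the claim follows.
\end{proof}

\section{Lower bounds and proof of Theorem~\ref{thm:exact}}\label{sec:lower}

In this section $\gamma,\gamma',\vartheta$ have the values given in Theorem~\ref{thm:exact}. In particular $\gamma_*=\min\{\gamma_a,\gamma'_b\}$. We use the equivalence of moments for Banach-valued Gaussian polynomials of degree two \cite[Section 3.2]{dlPG}: their $L^1(\Omega)$ and $L^2(\Omega)$ norms are comparable, with absolute constants. Complex test functions are harmless, since we may pass to real and imaginary parts.

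\subsection{Separation of the two fields}
Restrict the inputs to functions supported in $(T/4,T/2)$, and the outputs to $J'=[3T/4,T]$. Fix a closed interval $J\subset(T/4,T/2)$ of positive length. Define the independent free waves
\begin{align*}
 U(\ell,s)&=A_j(\ell)\int_0^{T/4}\sin((s-u)\omega_j(\ell))\dd\xi_{j,\ell}(u),\\
 V(r,t)&=A_k(r)\int_{T/2}^{3T/4}\sin((t-u)\omega_k(r))\dd\xi_{k,r}(u).
\end{align*}
At frequencies of size $N$, their variances are comparable to $N^{-2\alpha_j}$ and $N^{-2\alpha_k}$, uniformly in time. Let $Z^\sharp$ be the operator \eqref{eq:Bker} with the Wick product replaced by $\wh\Psi_j(\ell,s)V(r,t)$. Let $Z$ be the operator with $U(\ell,s)V(r,t)$ instead.

Reversing the sign of all noise increments on a time interval preserves the joint law. Let $C$ be any deterministic operator. Half the difference between $\bB_N+C$ and its reversal on $[T/2,3T/4]$ is $Z^\sharp$. Half the sum of $Z^\sharp$ and its reversal on $[T/4,T/2]$ is $Z$. In each of the operator norms under consideration, it follows that
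\begin{equation}\label{eq:flip}
 \E\|Z\|\le\E\|Z^\sharp\|\le\E\|\bB_N\|,\qquad
 \mathbb P(\|Z^\sharp\|>x)\le2\,\mathbb P(\|\bB_N+C\|>x).
\end{equation}

\subsection{Test functions}
We test each corner in \eqref{eq:corners}. Put $\cS=\{q\in\Z^d:\delta_0N/2\le|q|\le\delta_0N\}$. All inputs and outputs below are localized either to $\{0\}$ or to $\cS$.

\smallskip\noindent\emph{Step 1: input at frequency zero.}
Let $w=f(s)$ be constant in space and supported in $J$. By independence, orthogonality and (M2), for $|n|\le\delta_0N$,
\begin{equation}\label{eq:variance}
 \E|\wh{Zw}(n,t)|^2\gtrsim N^{-2\alpha_k}F(t),\qquad
 F(t)=\sum_{\ell\in\cA_N'}\E\Bigl|\int K(t-s,\ell)U(\ell,s)f(s)\dd s\Bigr|^2 .
\end{equation}
Abbreviate $\omega_i=\omega_i(\ell)$ and $\omega_j=\omega_j(\ell)$. The term indexed by $\ell$ equals $A_j^2\omega_i^{-2}\int_0^{T/4}|P(t,u)|^2\dd u$, where
\begin{equation}\label{eq:P}
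 P(t,u)=\int_u^\infty\sin((t-s)\omega_i)\sin((s-u)\omega_j)f(s)\dd s .
\end{equation}
For $u\le T/4$, this is a combination of the four exponentials $e^{\pm\ii t\omega_i\pm\ii u\omega_j}$. Their coefficients have moduli $\frac14|\wh f(\pm\omega_i\pm\omega_j)|$. For large $N$, these exponentials are almost orthogonal on $J'\times[0,T/4]$. Therefore
\[
 \sup_{J'}F\lesssim N^{-2\nu-2\alpha_j}\mathcal Q(f)\lesssim\int_{J'}F,\qquad
 \mathcal Q(f)=\sum_{\ell\in\cA'_N}\sum_{\pm,\pm}|\wh f(\pm\omega_i\pm\omega_j)|^2 .
\]
It follows that $\int_{J'}F^{1/2}\gtrsim N^{-\nu-\alpha_j}\mathcal Q(f)^{1/2}$.

We now choose $f\ne0$ such that
\begin{equation}\label{eq:Qf}
 \mathcal Q(f)^{1/2}\gtrsim N^{d/2-\gamma_a}\|f\|_{L^a}.
\end{equation}
Let $f_0\ge0$ be a fixed nonzero smooth function supported in $J$.
\begin{itemize}[leftmargin=2em]
\item If $c_i=c_j$, take $f=f_0$ and use $\omega_i-\omega_j=O(N^{-\nu})$.
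\item If $c_i\ne c_j$ and $a\le2$, take the indicator of an interval whose length is a small multiple of $N^{-\nu}$. Then $|\wh f(\omega_i+\omega_j)|\gtrsim N^{-\nu}$ for every $\ell$, and $\gamma_a=\nu(1-1/a)$.
\item If $c_i\ne c_j$ and $a\ge2$, use the pigeonhole principle to find $\tau$ with $|\omega_i+\omega_j-\tau|\le1$ for at least $cN^{d-\nu}$ values of $\ell$. Take $f=e^{\ii s\tau}f_0$.
\end{itemize}
Use \eqref{eq:variance} for $n=0$, or sum it over $n\in\cS$, and apply the equivalence of moments. We obtain
\begin{equation}\label{eq:L1}
 \E\|Z\|_{\cL(L^a_TH^\sigma,L^1(J';H^\beta))}\gtrsim\max\{N^{d/2-\Gamma-\gamma_a},\,N^{d-\Gamma-\gamma_a+\beta}\}.
\end{equation}

\smallskip\noindent\emph{Step 2: output at frequency zero.}
Apply the transpose of $Z$ to a spatially constant function $f(t)$ supported in $J'$. At frequency $q$, the result is
\[
 \sum_{\ell+r=-q}\fm_N(q,\ell,r)\,U(\ell,s)\int K(t-s,-r)V(r,t)f(t)\dd t .
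\]
This is the expression of Step 1 with $(U,J,j)$ and $(V,J',k)$ interchanged. The same calculation, with $f\in L^{b'}$, bounds its $L^1(J;H^{-\sigma})$ norm from below. Since $\min\{1,2-2/b'\}=\theta'$, duality gives
\begin{equation}\label{eq:L2}
 \E\|Z\|_{\cL(L^\infty(J;H^\sigma),L^b(J';H^\beta))}\gtrsim\max\{N^{d/2-\Gamma-\gamma'_b},\,N^{d-\Gamma-\gamma'_b-\sigma}\}.
\end{equation}
The second bound uses only inputs with frequencies in $\cS$.

\smallskip\noindent\emph{Step 3: both frequencies high.}
Here the test functions depend on the noise. Fix $\ell_0\in\cA'_N$ and put $\omega=\omega_i(\ell_0)$. For $q,n\in\cS$, $s\in J$ and $t\in J'$, define
\[
 \wh w(q,s)=e^{\ii s\omega}\,\overline{U(\ell_0-q,s)},\qquad\wh v(n,t)=e^{\ii t\omega}\,V(n-\ell_0,t),
\]
and let both functions vanish otherwise. In $\E\la Zw,v\ra$, only the terms with $\ell=\ell_0-q$ and $r=n-\ell_0$ survive. By (M2),
\begin{align*}
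 -\operatorname{Im}\E\la Zw,v\ra
 &=\sum_{q,n\in\cS}\fm_N\int_{J'}\!\int_J\frac{\sin^2((t-s)\omega)}\omega\,\E|U(\ell_0-q,s)|^2\,\E|V(n-\ell_0,t)|^2\dd s\dd t\\
 &\gtrsim N^{2d-\nu-2\alpha_j-2\alpha_k}.
\end{align*}
Each $U(\ell,\cdot)$ is a sine and a cosine with time-independent Gaussian coefficients, and so is each $V(r,\cdot)$. Hence
\[
 \|w\|_{L^2(\Omega;L^\infty_TH^\sigma)}\lesssim N^{d/2+\sigma-\alpha_j},\qquad
 \|v\|_{L^2(\Omega;L^\infty_TH^{-\beta})}\lesssim N^{d/2-\beta-\alpha_k}.
\]
The functions $w$ and $v$ are independent. Cauchy--Schwarz and the equivalence of moments give
\begin{equation}\label{eq:L3}
 \E\|Z\|_{\cL(L^\infty(J;H^\sigma),L^1(J';H^\beta))}\gtrsim N^{d-\Gamma+\beta-\sigma}.
\end{equation}

\smallskip\noindent\emph{Step 4: high-frequency inputs in $E^\sigma_T$.}
We show that \eqref{eq:L3} and the second bound in \eqref{eq:L2} remain true on $E^\sigma_T$. The formula for the kernel of $Z$ makes sense for all $s\in\R$. It is a finite sum of exponentials in $s$ with frequencies at most $CN^\nu$.

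Choose a Schwartz function $\psi$ with $\wh\psi=1$ on $[-C,C]$, and put $\psi_N=N^\nu\psi(N^\nu\cdot)$. Choose $\chi\in C_c^\infty(T/4,T/2)$ equal to one near $J$. For $w\in L^\infty(J;H^\sigma)$ with frequencies in $\cS$, let $\widetilde w=\chi\,(\psi_N*w)$. Since $\lambda=\nu$, we have $\|\widetilde w\|_{E^\sigma_T}\lesssim\|w\|_{L^\infty H^\sigma}$.

Integrating the kernel over $\R$ against $\psi_N*w$ gives exactly $Zw$. For every $L$,
\[
 \|(1-\chi)(\psi_N*w)\|_{L^1(\R;H^\sigma)}\lesssim_LN^{-L}\|w\|_{L^\infty H^\sigma},
\]
while the supremum of the kernel has expectation $O(N^C)$. Thus $w\mapsto Z\widetilde w-Zw$ has expected operator norm $O(N^{-L})$ for every $L$. This proves the assertion.

\smallskip\noindent\emph{Step 5: zero-frequency inputs in $E^\sigma_T$.}
We claim that the fixed input $w=f_0$ gives
\begin{equation}\label{eq:L4}
 \E\|Z^\sharp\|_{\cL(E^\sigma_T,L^1(J';H^\beta))}\gtrsim\max\{N^{d/2-\Gamma-\vartheta},\,N^{d-\Gamma-\vartheta+\beta}\}.
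\end{equation}
If $c_i=c_j$, this follows from Step 1 and \eqref{eq:flip}. Let $c_i\ne c_j$. The estimate \eqref{eq:variance} holds for $Z^\sharp$ with $\wh\Psi_j$ in place of $U$. The variable $u$ in \eqref{eq:P} then ranges over $[0,T/2]$.

Put $x(s)=\sin((s-u)\omega_j)$ and $y(s)=\sin((t-s)\omega_i)$, so that $(x'y-xy')'=(\omega_i^2-\omega_j^2)xy$. One integration by parts gives
\[
 (\omega_j^2-\omega_i^2)P(t,u)=\omega_jf_0(u)\sin((t-u)\omega_i)+\int_u^\infty(x'y-xy')f_0'\dd s .
\]
A second integration by parts shows that the last integral is $O(1)$, because $|\omega_i\pm\omega_j|\sim N^\nu$. Hence $\int|P(t,u)|^2\dd u\sim N^{-2\nu}$ for every $t\in J'$. So $F(t)\gtrsim N^{d-4\nu-2\alpha_j}$, and \eqref{eq:L4} follows as in Step 1.

\subsection{Completion of the proof}
The upper bounds and the sufficiency assertions in (i) and (ii) follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:gains}. When $1<\nu\le2$, we use gains slightly smaller than $\nu/2$; the exponents depend continuously on the gains.

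The bounds \eqref{eq:L1}--\eqref{eq:L3} give $\E\|Z^\sharp\|\gtrsim N^{-\Delta_{a,b}}$ for Lebesgue inputs. Step 4 with $b=\infty$ and \eqref{eq:L4} give $\E\|Z^\sharp\|\gtrsim N^{-\Delta_E}$ on $E^\sigma_T$. By \eqref{eq:flip}, these are the lower bounds in (i).

For (ii), recall that Sobolev and Besov norms are equivalent on frequencies in $\{0\}$ or in $\cS$. The inputs in Steps 4 and 5 are smooth in time, so for $\sigma>0$ their $E^{2,\sigma}_T$ norms are controlled by their $E^\sigma_T$ norms. The bounded inputs in Steps 1--3 may be mollified in time, by dominated convergence. Thus the lower bounds apply to $E^{2,\sigma}_T$ and to $X^\sigma_T$. Put $g=\vartheta$ in the first case and $g=\gamma$ in the second. If any of the following inequalities fails, then $\E\|Z^\sharp\|\gtrsim1$.
\begin{itemize}[leftmargin=2em]
\item $\beta<\Gamma-d+g$ and $\sigma-\lambda<\Gamma-d+g$. Use \eqref{eq:L4} or \eqref{eq:L1} for the two components of $Y^{\beta,\sigma}_T$.
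\item $\beta<\Gamma-d+\sigma$ and $\Gamma+\lambda>d$. Use \eqref{eq:L3} for the two components.
\item $\sigma>d-\Gamma$. Use \eqref{eq:L2} with $b=\infty$.
\item $\Gamma+\vartheta>d/2$ on $E^{2,\sigma}_T$, or $\Gamma>d/2$ on $X^\sigma_T$. Use \eqref{eq:L4}, or \eqref{eq:L2} with $b=\infty$, respectively.
\end{itemize}
These are all the conditions in \eqref{eq:WE} and \eqref{eq:WX}.

So $\E\|Z^\sharp\|\gtrsim1$ whenever a condition in (i) or (ii) fails. The equivalence of moments and the Paley--Zygmund inequality then give $\mathbb P(\|Z^\sharp\|>c)\ge c$ for some $c>0$ and all large $N$. By \eqref{eq:flip}, the increments of $T_\Lambda-C_\Lambda$ do not tend to zero in probability, whatever the deterministic operators $C_\Lambda$. This proves necessity and the final assertion of the theorem.

For (iii), sufficiency follows from (i) and Proposition~\ref{prop:diag}, since $\Delta_{a,b}\le\Gamma-d+\sigma-\beta$. Conversely, suppose that $T_\Lambda$ converges. Then $\Delta_{a,b}>0$ by the previous paragraph, so $B_\Lambda$ and $D_\Lambda$ converge separately. The lower bound in Proposition~\ref{prop:diag} forces $\Gamma+\nu\kappa>d$. Finally, $\kappa=1$ for $a=b=\infty$, and $\Gamma+\nu>d$ is part of $\mathrm W(\gamma)$. The statement on $X^\sigma_T$ therefore follows from the embeddings used at the end of Section~\ref{sec:proof}. \qed

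\begin{thebibliography}{99}

\bibitem{Bri} B. Bringmann, \emph{Invariant Gibbs measures for the three-dimensional wave equation with a Hartree nonlinearity II: dynamics}, J. Eur. Math. Soc. 26 (2024).

\bibitem{dlPG} V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.

\bibitem{DNY} Y. Deng, A. R. Nahmod and H. Yue, \emph{Random tensors, propagation of randomness, and nonlinear dispersive equations}, Invent. Math. 228 (2022), 539--686.

\bibitem{GIP} M. Gubinelli, P. Imkeller and N. Perkowski, \emph{Paracontrolled distributions and singular PDEs}, Forum Math. Pi 3 (2015), e6.

\bibitem{GKO} M. Gubinelli, H. Koch and T. Oh, \emph{Paracontrolled approach to the three-dimensional stochastic nonlinear wave equation with quadratic nonlinearity}, J. Eur. Math. Soc. 26 (2024), 817--874.

\bibitem{HP} U. Haagerup and G. Pisier, \emph{Bounded linear operators between $C^*$-algebras}, Duke Math. J. 71 (1993), 889--925.

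\bibitem{Kan} C. Kaneshiro, \emph{A new proof of the abstract random tensor estimate by Deng, Nahmod, and Yue}, arXiv:2512.02250.

\bibitem{OOT} T. Oh, M. Okamoto and L. Tolomeo, \emph{Stochastic quantization of the $\Phi^3_3$-model}, arXiv:2108.06777.

\bibitem{OWZ} T. Oh, Y. Wang and Y. Zine, \emph{Three-dimensional stochastic cubic nonlinear wave equation with almost space-time white noise}, arXiv:2106.11803.

\bibitem{Pisier} G. Pisier, \emph{Introduction to Operator Space Theory}, Cambridge University Press, 2003.

\bibitem{Z} G. Zhao, \emph{Random tensor estimates and deterministic diagonal resolutions for mixed paracontrolled operators}, arXiv:2606.16662.

\bibitem{Z1} G. Zhao, \emph{Color--phase separation for mixed random operators in two-speed stochastic Klein--Gordon systems}, arXiv:2604.21884.

\bibitem{Z2} G. Zhao, \emph{Localized centered second-chaos operators}, arXiv:2606.26065.

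\bibitem{Z3} G. Zhao, \emph{A singular stochastic wave--Klein--Gordon system with rough Gaussian forcing and distinct propagation speeds}, arXiv:2607.10813.

\end{thebibliography}

\end{document}
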